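# The Premium of Double Insurance: Nearly Tight Risk Bounds for Truthful and Private Federated Learning with Smooth Non-convex Local Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incentivized federated learning asks for truthfulness, differential privacy and accuracy at once. Its accuracy guarantees usually come from gradient perturbation and presume honest local losses. We ask what accuracy remains when workers care about the trained model and honest reporting must be a dominant strategy. The platform is trusted and may use arbitrary payments.**

**We consider $m$ workers with 1-Lipschitz, 1-smooth, possibly non-convex losses on the unit ball of $\mathbb R^d$. Their average satisfies the Polyak-Lojasiewicz condition with constant $\varphi$, and its minimizers lie in a ball of radius $r\le1$. Let $\epsilon\le1$ and $0<\delta\le\epsilon/\sqrt d$, with $d$ above and $\varphi$ below absolute constants. When $m$ is below a constant multiple of $d/(\varphi\epsilon)$, the optimal excess empirical risk of truthful $(\epsilon,\delta)$-private mechanisms is $\Theta(\min\{1,\frac d{\epsilon m}\})$. Above a larger constant multiple, it is $\frac{d+r^2d^2}{\varphi\epsilon^2m^2}$ up to a factor $\mathcal O(\ln\frac1\delta)$. The lower bounds hold even for convex averages, where privacy alone allows $\mathcal O(\frac{d\ln(1/\delta)}{\varphi\epsilon^2m^2})$ for every $m$. The upper bounds come from a new form of objective perturbation. It uses global minimization, and we show that exponentially many gradient queries are unavoidable.**

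## I. Introduction

A platform that trains a model on the devices of mobile workers [2] must both reward them and protect them. Ying, Jin, Wang and Luo [1] called this combination *double insurance*. Their framework, SHIELD, joins an auction on training costs with gradient perturbation. They bound its excess empirical risk when the aggregate loss is strongly convex or satisfies the Polyak-Lojasiewicz (PL) condition.

However, a worker's report affects more than her payment. In SHIELD it determines her weight in the aggregation, and she also supplies the gradients. A worker who will use the trained model therefore has a reason to distort the objective. In this paper, *we ask how accurate private federated learning can be when no worker can gain by misreporting her local loss.*

On one hand, it is not clear that anything must be lost. Exact risk minimization is truthful with Vickrey-Clarke-Groves (VCG) payments [5], and the exponential mechanism is truthful with similar payments [9]. A lower bound has to cover every training rule and every payment rule.

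On the other hand, the exponential mechanism only guarantees risk of order $d/(\epsilon m)$, up to logarithms, for general non-convex losses. Gradient perturbation reaches order $d/(\epsilon m)^2$ under the PL condition [3, 4]. A truthful mechanism with the faster rate must add little noise on favorable inputs and still be private on all others.

We address both difficulties. For the second, we propose a framework named SPEAR.¹ The main contributions are as follows, for 1-Lipschitz and 1-smooth local losses on the unit ball and the parameter ranges in the abstract.

- *Framework:* SPEAR minimizes the reported loss plus a random function that does not depend on the reports. The minimization itself selects the noise level.
- *Incentive Requirements:* SPEAR is truthful and individually rational for every outcome of its random choices.
- *Privacy Preserving:* Its model is $(\epsilon,\delta)$-differentially private without any convexity or PL assumption.
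- *Bounds on Accuracy:* We determine the optimal truthful risk up to a factor $\mathcal O(\ln(1/\delta))$, outside a constant-factor window around $m^*=d/(\varphi\epsilon)$. With a unique minimizer, the risk drops across this window from the rate of pure privacy to the rate of gradient perturbation. With unrestricted minimizers, it stays at the rate of pure privacy for every $m$.
- *Cost of Truthfulness:* For fixed $\varphi$ and convex aggregates, a sufficiently small constant risk takes $\Theta(d/\epsilon)$ workers with truthfulness and $\mathcal O(\sqrt{d\ln(1/\delta)}/\epsilon)$ without it.

¹ SPEAR stands for Self-calibrating PErturbation with Aligned Rewards.

## II. Related Works

**Incentive Mechanisms with Differential Privacy:** McSherry and Talwar [6] observed that privacy implies approximate truthfulness. Xiao [7] obtained exact truthfulness and privacy for small type spaces. Chen *et al.* [8] added random offsets to VCG, an idea that SPEAR also uses. Huang and Kannan [9] made the exponential mechanism truthful. Together with the analysis of Gopi *et al.* [10], this gives the optimal rate when *every local loss* is strongly convex. We assume curvature only of the aggregate, as PL analyses do.

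Our utility model is that of Dekel *et al.* [5]. Nisan and Ronen [11] showed that mild accuracy requirements can force truthful VCG-based mechanisms to optimize exactly. Our lower bounds are similar in spirit but cover all truthful mechanisms. Query barriers to making algorithms truthful are studied in [12, 13].

**Empirical Risk Minimization with Differential Privacy:** Bassily *et al.* [14] established the strongly convex rates, of order $d^2/(\epsilon m)^2$ for pure privacy and $d/(\epsilon m)^2$ for approximate privacy, up to logarithms. Wang *et al.* [3] and Menart *et al.* [4] obtained the latter rate under the PL condition. For general non-convex losses, Ganesh *et al.* [15] showed that order $d/(\epsilon m)$ is nearly optimal, through the hardness of private selection [16]. Our Lemma 4 is an elementary smooth version of that obstruction.

Objective perturbation was developed for convex losses in [17, 18]. Neel *et al.* [19] extended it to non-convex losses on discrete domains, by lifting the domain so that a shift of the noise can favor any one point. Our random quadratic term plays the role of their lifting. The additional ingredients here are the self-selected noise level and its privacy analysis.

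## III. Preliminaries

This section sets up the system, the incentive requirements, the learning problem and the privacy notion.

### A. System Overview

There are a trusted platform and $m$ workers, all of whom participate. Models lie in the unit ball $\mathcal C\subset\mathbb R^d$, where $d\ge2$. Worker $i$ has a local loss $L_i$, the empirical risk on her data. She reports a loss, and the platform outputs a model $\hat\theta\in\mathcal C$ and payments $p_1,\dots,p_m$.

**Definition 1 (Admissible Loss).** For a differentiable $f:\mathcal C\to\mathbb R$, let $\|f\|_*$ be the largest of $\sup|f|$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. We call $f$ admissible if $\|f\|_*\le1$. A *profile* is a list of $m$ admissible losses.

The bound on $|f|$ loses nothing, since a constant can be subtracted. A mechanism is defined on all profiles, depends measurably on them, and has finite expected payments.

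TABLE I: Main Notations.

| Notation | Definition |
|---|---|
| $L$ | Aggregate loss $\frac1m\sum_iL_i$ |
| $L^*$, $\Theta^*$ | Minimum and set of minimizers of $L$ |
| $\varphi$, $r$ | PL constant, and radius of a ball containing $\Theta^*$ |
| $\rho$ | $\min\{1,d/(\epsilon m)\}$ |
| $m^*$ | $d/(\varphi\epsilon)$ |

### B. Incentive Model

The utility of worker $i$ is $p_i-L_i(\hat\theta)$, evaluated with her true loss. A training cost of at most $b_{max}$, as in [1], is covered by adding $b_{max}$ to every payment.

**Definition 2 (Truthfulness).** A mechanism is truthful if, whatever the others report, each worker maximizes her expected utility by reporting her true loss.

**Definition 3 (Individual Rationality).** A mechanism is individually rational if an honest worker's expected utility is always non-negative.

### C. Federated Learning

The excess empirical risk on a profile, or simply the *risk*, is $\mathbb E[L(\hat\theta)]-L^*$.

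**Definition 4 (PL Profiles).** For $r\in[0,1]$, a profile belongs to $\mathcal P(\varphi,r)$ if $L$ extends to a function on $\mathbb R^d$ with Lipschitz gradient that satisfies
$$\|\nabla L(\theta)\|^2\ge2\varphi\,(L(\theta)-L^*)\quad\text{for all }\theta,$$
and whose global minimizers exist and lie both in $\mathcal C$ and in some ball of radius $r$.

Thus $r=0$ means a unique minimizer, and $r=1$ imposes no restriction. By [20], these profiles have quadratic growth:
$$L(\theta)-L^*\ge\tfrac\varphi2\operatorname{dist}(\theta,\Theta^*)^2.\tag{1}$$

### D. Differential Privacy

**Definition 5 (Differential Privacy [21]).** A mechanism is $(\epsilon,\delta)$-private if its models $\hat\theta,\hat\theta'$ on any two profiles differing in one worker satisfy $\Pr[\hat\theta\in E]\le e^\epsilon\Pr[\hat\theta'\in E]+\delta$ for all events $E$.

We assume $0<\epsilon\le1$ throughout. For profiles differing in $k$ workers, iteration gives
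$$\Pr[\hat\theta\in E]\le e^{k\epsilon}\big(\Pr[\hat\theta'\in E]+k\delta\big).\tag{2}$$

**Definition 6 (Optimal Truthful Risk).** $\mathcal R(\varphi,r)$ is the infimum, over truthful $(\epsilon,\delta)$-private mechanisms, of the supremum of the risk over $\mathcal P(\varphi,r)$.

We use two standard facts about $g\sim\mathcal N(0,I_d)$ [22].

- *Concentration:* A $K$-Lipschitz function of $g$ exceeds its mean by $Kt$ with probability at most $e^{-t^2/2}$.
- *Sudakov-Fernique inequality:* If $A\subset\mathbb R^d$ is finite and $s:A\to\mathbb R^d$ is $K$-Lipschitz, then $\mathbb E\max_{A}\langle g,s(\theta)\rangle\le K\,\mathbb E\max_{A}\langle g,\theta\rangle$.

## IV. Framework Illustration

We first explain the design of SPEAR, and then give the algorithm and an example.

### A. Design Rationale

- *Incentive Requirement:* VCG payments work for any objective consisting of the reported losses plus a term independent of the reports. We therefore place all the noise in such a term.
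- *Privacy Preserving:* A smooth change in one loss can be offset, at any given model, by changing a linear and a quadratic term. The linear change depends on the model, so more noise is needed when many distant models compete.
- *Accuracy:* When many distant models compete, the winner correlates strongly with the noise vector. We offer a ladder of noise levels with increasing charges. A strong correlation then makes a higher level profitable.

### B. Design Details

For $\delta\in(0,1)$, set
$$t=\sqrt{2\ln(8/\delta)},\qquad\eta=\frac{\epsilon}{112},\qquad\sigma_j=2^j\cdot\frac{80t}{\epsilon}\quad(j=0,1,\dots).$$

**Algorithm 1: SPEAR**

**Input:** reported losses $L_1,\dots,L_m$. **Output:** a model and payments.

1. Independently draw $g\sim\mathcal N(0,I_d)$, an exponential variable $\lambda$ with mean $8/\epsilon$, and exponential variables $\xi_j$ with means $48\cdot3^j/\epsilon$.
2. *Perturbation:* Define
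$$R(\theta)=\frac\lambda2\|\theta\|^2+\min_{j\ge0}\big\{-\sigma_j\langle g,\theta\rangle+\eta\sigma_j^2+\xi_j\big\}.\tag{3}$$
3. *Training:* Output a minimizer $\hat\theta$ of $R+\sum_iL_i$ over $\mathcal C$.
4. *Payment Determination:* With $G_i=R+\sum_{k\ne i}L_k$, pay
$$p_i=2+\min_{\mathcal C}G_i-G_i(\hat\theta).\tag{4}$$

Given $g$ and $\xi_0$, only finitely many levels can attain the minimum in Eq. (3), so $R$ is continuous. The algorithm does not need $\varphi$ or $r$.

We also use a variant for pure privacy, **SPEAR-0**. It replaces Eq. (3) by $R(\theta)=\frac\lambda2\|\theta\|^2-\langle z,\theta\rangle$, where $z$ has density proportional to $e^{-\epsilon\|z\|/8}$.

**Example 1.** Let $d\gg\ln(1/\delta)$. If every worker reports zero, level $j$ gains about $\sigma_j\|g\|$ and is charged about $\eta\sigma_j^2$. The selected $\sigma_j$ then has order $\sqrt d/\epsilon$. If instead $L=\frac\varphi2\|\theta\|^2$, level $j$ gains at most $\sigma_j^2\|g\|^2/(2m\varphi)$. For $m\gg m^*$ the charge outweighs this gain, and the noise stays near $\sigma_0$.

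## V. Theoretical Analysis

We prove the incentive properties (Lemmas 1 and 2), privacy (Theorem 1) and accuracy (Theorem 2). We then prove lower bounds for all truthful mechanisms (Theorems 3 and 4) and combine the bounds in Theorem 5.

### A. Incentive Requirements

Both lemmas are the usual VCG argument [23], and both also apply to SPEAR-0.

**Lemma 1.** *For every outcome of its random choices, SPEAR is truthful.*

*Proof.* The utility of worker $i$ is $2+\min G_i-(G_i+L_i)(\hat\theta)$. Her report does not affect $G_i$, and the honest report makes $\hat\theta$ minimize $G_i+L_i$. ∎

**Lemma 2.** *For every outcome of its random choices, SPEAR is individually rational and $p_i\in[0,2]$.*

*Proof.* If $\theta_i$ minimizes $G_i$, then $0\le G_i(\hat\theta)-G_i(\theta_i)\le L_i(\theta_i)-L_i(\hat\theta)\le2$. Hence $p_i\in[0,2]$, and the honest utility is at least $2-L_i(\theta_i)>0$. ∎

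### B. Privacy Preserving

**Theorem 1 (Differential Privacy on Local Losses).** *On all admissible profiles, SPEAR is $(\epsilon,\delta)$-private and SPEAR-0 is $(\epsilon,0)$-private.*

*Proof.* Let $F=\sum_iL_i$, and let $F+f$ be the sum for a neighboring profile. Since $\|f\|_*\le2$, the function $f(\theta)+\|\theta\|^2$ is convex. Its gradient $s(\theta)=\nabla f(\theta)+2\theta$ is 4-Lipschitz and has norm at most 4.

We first restrict the minimization to a finite set $\Theta\subset\mathcal C$. Regard SPEAR as selecting a pair $(j,\hat\theta)$ of a level and a model. Ties have probability zero.

*Step 1: the selected level is high enough.* Condition on $\lambda$. Put $t_j=2^jt$ and
$$Q_j(\theta)=\frac{F(\theta)+\lambda\|\theta\|^2/2}{\sigma_j},\qquad H_j(g)=\max_{\theta\in\Theta}\{\langle g,\theta\rangle-Q_j(\theta)\},$$
$$A_j=\{\theta\in\Theta:\ Q_j(\theta)\le7\eta\sigma_j+t_j-\mathbb EH_j\}.$$
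The set $A_j$ does not depend on $g$. Since $\langle g,\theta\rangle\le H_j(g)+Q_j(\theta)$, every nonempty $A_j$ satisfies
$$\mathbb E\max_{A_j}\langle g,\theta\rangle\le7\eta\sigma_j+t_j.$$
By Sudakov-Fernique, $\mathbb E\max_{A_j}\langle g,s(\theta)\rangle\le28\eta\sigma_j+4t_j$.

Call the noise *good* if the following hold for all $j\ge0$:

- (i) $\xi_{j+1}\le4\eta\sigma_j^2$;
- (ii) $H_j(g)\ge\mathbb EH_j-t_j$;
- (iii) $\langle g,s(\theta)\rangle\le28\eta\sigma_j+8t_j$ for all $\theta\in A_j$.

Condition (i) fails at $j$ with probability at most $\exp(-t^2(4/3)^{j+1})$. By concentration, (ii) and (iii) each fail at $j$ with probability at most $e^{-t_j^2/2}=(\delta/8)^{4^j}$. These probabilities sum to less than $\delta$.

Suppose that the noise is good and $(j,\hat\theta)$ is selected under $F$. Comparison with the pair $(j+1,\hat\theta)$ gives
$$\sigma_j\langle g,\hat\theta\rangle\le3\eta\sigma_j^2+\xi_{j+1}\le7\eta\sigma_j^2.$$
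Moreover, $Q_j(\hat\theta)=\langle g,\hat\theta\rangle-H_j(g)$, so (ii) gives $\hat\theta\in A_j$. By (iii),
$$\frac{\langle g,s(\hat\theta)\rangle}{\sigma_j}+\frac{\|s(\hat\theta)\|^2}{2\sigma_j^2}\le28\eta+\frac{8t}{\sigma_0}+\frac8{\sigma_0^2}\le\frac\epsilon2.\tag{5}$$

*Step 2: translating the noise.* Fix a pair $(j,\theta_0)$ and write $s_0=s(\theta_0)$. Let $\Omega$ be the set of good noise values that select this pair under $F$. Apply the fixed translation
$$g\mapsto g+s_0/\sigma_j,\qquad\lambda\mapsto\lambda+2,\qquad\xi_k\mapsto\xi_k+4|2^{k-j}-1|,$$
and replace $F$ by $F+f$. The objective at any pair $(k,\theta)$ increases by
$$f(\theta)+\|\theta\|^2-2^{k-j}\langle s_0,\theta\rangle+4|2^{k-j}-1|\ \ge\ f(\theta)+\|\theta\|^2-\langle s_0,\theta\rangle,$$
with equality when $k=j$. By convexity, the right side is smallest at $\theta_0$. Thus $(j,\theta_0)$ is optimal under $F+f$ on the translate of $\Omega$.

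By Eq. (5), translating $g$ multiplies its density on $\Omega$ by at least $e^{-\epsilon/2}$. By memorylessness, translating $\lambda$ contributes a factor $e^{-\epsilon/4}$. Translating the $\xi_k$ contributes at least
$$\exp\Big(-\sum_{k\ge0}\frac{4\cdot2^k\epsilon}{48\cdot3^k}\Big)=e^{-\epsilon/4}.$$
The pair is therefore selected under $F+f$ with probability at least $e^{-\epsilon}\Pr[\Omega]$. Summing over pairs proves $(\epsilon,\delta)$-privacy for finite $\Theta$.

For SPEAR-0, use the translation $(z,\lambda)\mapsto(z+s_0,\lambda+2)$. It preserves the optimality of $\theta_0$ in the same way and always multiplies the density by at least $e^{-3\epsilon/4}$.

*Step 3: passing to the ball.* The minimizer over $\mathcal C$ is almost surely unique. Indeed, at each level the optimal value is concave in the noise vector, hence differentiable almost everywhere, and ties between levels have probability zero. Along increasing finite sets with dense union, the minimizers therefore converge almost surely to $\hat\theta$.

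The inequality $\mathbb E\psi(\hat\theta)\le e^\epsilon\mathbb E\psi(\hat\theta')+\delta$ passes to this limit for continuous $\psi:\mathcal C\to[0,1]$. Such functions approximate indicators in mean under both laws, which completes the proof. ∎

**Remark 1.** Theorem 1 concerns the model. Since the payments lie in $[0,2]^m$, adding independent Laplace noise of scale $2m/\epsilon$ to each makes the model and payments jointly $(2\epsilon,\delta)$-private. Truthfulness is unaffected, and individual rationality then holds in expectation. Our lower bounds do not require private payments.

### C. Bounds on Accuracy

**Theorem 2 (Accuracy).**

*(a) SPEAR-0 has risk $\mathcal O(\rho)$ on every profile, and $\mathcal O\big(\frac{d^2}{\varphi\epsilon^2m^2}\big)$ whenever Eq. (1) holds.*

*(b) SPEAR has risk $\mathcal O\big(\frac{d+\ln(8/\delta)}{\epsilon m}\big)$ on every profile. If Eq. (1) holds, $\Theta^*$ lies in a ball of radius $r$, and $m\ge896m^*$, its risk is*
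$$\mathcal O\Big(\frac{d\ln(8/\delta)+r^2d^2}{\varphi\epsilon^2m^2}\Big).$$

*Proof.* Let $\theta^*$ be a point of $\Theta^*$ nearest to $\hat\theta$. Put $D=\|\hat\theta-\theta^*\|$ and $\Delta=m(L(\hat\theta)-L^*)$. For SPEAR, let $\sigma$ be the selected noise level and put $z=\sigma g$.

In both variants, comparing $\hat\theta$ with $\theta^*$ at the same $z$ gives $\Delta\le(\|z\|+\lambda)D$. Under Eq. (1) we also have $\Delta\ge m\varphi D^2/2$, and hence
$$\Delta\le\frac{2(\|z\|+\lambda)^2}{m\varphi}.\tag{6}$$
For SPEAR-0, $\mathbb E\|z\|^2=64d(d+1)/\epsilon^2$. Since $D\le2$ and the risk is at most 2, part (a) follows.

For (b), let $Y=\lambda/2+\eta\sigma_0^2+\xi_0$, so that $(\mathbb EY^4)^{1/4}=\mathcal O(t^2/\epsilon)$. Comparison with the pair $(0,\theta^*)$ gives
$$\Delta+\eta\sigma^2\le\sigma\langle g,\hat\theta\rangle-\sigma_0\langle g,\theta^*\rangle+Y.\tag{7}$$
Applying $a\|g\|\le\eta a^2+\|g\|^2/(4\eta)$ with $a=\sigma$ and $a=\sigma_0$ yields
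$$\Delta\le\|g\|^2/(2\eta)+2Y.\tag{8}$$
This proves the first claim.

Now let the ball containing $\Theta^*$ have center $c$, which we may take in $\mathcal C$. Put $W=|\langle g,c\rangle|+r\|g\|$. The right side of Eq. (7) is at most $\sigma\|g\|D+\sigma W+Y$. On the event $\mathcal E=\{\|g\|^2\le\eta m\varphi/2\}$,
$$\sigma\|g\|D\le\frac{m\varphi D^2}2+\frac{\sigma^2\|g\|^2}{2m\varphi}\le\Delta+\frac{\eta\sigma^2}4,\qquad\sigma W\le\frac{\eta\sigma^2}4+\frac{W^2}\eta.$$
Hence $\sigma^2\le2W^2/\eta^2+2Y/\eta$ on $\mathcal E$. By Eq. (6) and Cauchy-Schwarz,
$$\mathbb E[\Delta\mathbf 1_{\mathcal E}]=\mathcal O\Big(\frac{d(t^2+r^2d)}{\epsilon^2m\varphi}\Big).$$

Since $m\ge896m^*$, we have $\eta m\varphi/2\ge4d$, and so $\Pr[\mathcal E^c]\le e^{-d/2}$. On $\mathcal E^c$ we also have $1\le2\|g\|^2/(\eta m\varphi)$. By Eq. (8) and Cauchy-Schwarz,
$$\mathbb E[\Delta\mathbf 1_{\mathcal E^c}]=\mathcal O\Big(\frac{d(d+t^2)e^{-d/4}}{\epsilon^2m\varphi}\Big)=\mathcal O\Big(\frac{t^2}{\epsilon^2m\varphi}\Big).$$
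Adding the two bounds and dividing by $m$ proves the second claim. ∎

### D. Limits of Truthful Mechanisms

The lower bounds share one idea. Truthfulness transfers accuracy on PL profiles to non-convex profiles, where privacy forbids it.

Fix the reports of all workers but one, and let $\mathbb E_f[h]$ denote $\mathbb E\,h(\hat\theta)$ when she reports $f$. Adding her truthfulness inequalities around a cycle $f^0,\dots,f^n=f^0$ cancels the payments and gives Rochet's condition [24]:
$$\sum_{k=1}^n\mathbb E_{f^{k-1}}[f^k-f^{k-1}]\ge0.\tag{9}$$

**Lemma 3 (Common Translation).** *Let a truthful mechanism output $\hat\theta$ on a profile $(f_i)$ and $\hat\theta'$ on a profile $(f_i+h)$. Then $\mathbb E\,h(\hat\theta')\le\mathbb E\,h(\hat\theta)$.*

*Proof.* Add $h$ to one report at a time. By Eq. (9) with $n=2$, no step increases the expectation of $h$. ∎

Fix $r\in(0,1]$. By a volume argument, the ball $\frac r2\mathcal C$ contains points $c_a$, indexed by $a\in\mathbb F_2^d$, at mutual distances at least $r/4$. Define the bumps
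$$b_a(\theta)=\big(1-64\|\theta-c_a\|^2/r^2\big)_+^2.$$
They are positive on disjoint open balls. Direct differentiation shows that every sum of the $r^2b_a$ with coefficients in $[-1,1]$ has norm $\|\cdot\|_*\le512$.

**Lemma 4 (Hard Profile).** *Let $\delta\le\epsilon/20$. There is $\nu\in[2^{-14}\rho,2^{-12}\rho]$, depending only on $m,d,\epsilon$, with the following property. Consider any $(\epsilon,\delta)$-private algorithm defined on losses of norm at most $1/8$ in the span of the bumps. There are such losses $L_1,\dots,L_m$ and a center $c=c_a$ for which*
$$0\le L(\theta)-L(c)\le128\nu\|\theta-c\|^2\ \text{ on }\mathcal C,\qquad\mathbb E[L(\hat\theta)]-L(c)\ge\nu r^2/8.\tag{10}$$

*Proof.* Let $k=\min\{m,\lfloor1/\epsilon\rfloor\}$, $J=\min\{d-1,\lfloor m/k\rfloor\}$ and $\nu=2^{-12}kJ/m$. Then $\rho/4\le kJ/m\le\rho$.

Draw $x_1,\dots,x_J$ independently and uniformly from $\mathbb F_2^d$, and put
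$$B_l=\sum_{a\ne0}(-1)^{a\cdot x_l}b_a.$$
For each $l$, give a separate group of $k$ workers the loss $-2^{-12}r^2B_l$. All other workers have loss zero.

Since $J<d$, some $a\ne0$ satisfies $a\cdot x_l=0$ for every $l$. With $c=c_a$,
$$L(\theta)-L(c)=\frac{\nu r^2}J\sum_l\big(1-B_l(\theta)\big).$$
Where $b_a>0$, each summand equals $1-b_a(\theta)\le128\|\theta-c\|^2/r^2$. Elsewhere it lies in $[0,2]$, and $2\le128\|\theta-c\|^2/r^2$. This proves the first part of Eq. (10).

If group $l$ is replaced by zero losses, the output is independent of $x_l$. In that case $B_l(\hat\theta)\le0$ has probability at least $1/2$. By Eq. (2), this event has probability at least $1/(2e)-1/20\ge1/8$ on the actual profile. The second part of Eq. (10) therefore holds on average over the $x_l$, and hence for some choice of them. ∎

**Theorem 3 (Few Workers).** *Let $\delta\le\epsilon/20$ and $\varphi\le2^{-19}\rho$. Every truthful $(\epsilon,\delta)$-private mechanism has risk at least $2^{-31}\rho$ on some profile with aggregate $\frac\mu2\|\theta-c\|^2$, where $\mu\ge\varphi$ and $c\in\mathcal C$.*

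*Proof.* Take the profile of Lemma 4 with $r=1$. Let $\mu=\nu/32\ge\varphi$ and $q=\frac\mu2\|\theta-c\|^2$, so that $0\le q\le\nu/16$ on $\mathcal C$.

The profile $(L_i-L+q)$ is admissible and has aggregate $q$. Let $\hat\theta'$ be its output and $\alpha=\mathbb E\,q(\hat\theta')$ its risk. Adding $L-q$ to every report restores the hard profile. By Lemma 3 and Eq. (10),
$$\frac\nu8\le\mathbb E[L(\hat\theta)]-L(c)\le\mathbb E[L(\hat\theta')]-L(c)+\frac\nu{16}\le\frac{256\nu\alpha}\mu+\frac\nu{16}.$$
Thus $\alpha\ge2^{-17}\nu\ge2^{-31}\rho$. ∎

The same transfer, applied to the classical hidden-bump instance [26], explains why SPEAR needs global minimization.

**Corollary 1 (Gradient Queries).** *Suppose that a truthful mechanism, private or not, chooses its model from the values and gradients of the reports at fewer than $2^{d-1}$ adaptively chosen points. Then its risk is at least $2^{-29}$ on some profile in which every worker has the loss $2^{-18}\|\theta-c\|^2$.*

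*Proof.* Take $r=1$. On the zero profile, the queries and the output meet at most half of the bumps. Hence, for some $a$, the output on the profile $L_i=-2^{-12}b_a$ misses that bump with probability at least $1/2$. This profile satisfies Eq. (10) with $\nu=2^{-12}$, so the proof of Theorem 3 applies. ∎

For many workers, a single translation loses too much. We instead move through a chain of PL profiles. This requires Eq. (9) to hold for all workers moving together.

Let $V$ be a finite-dimensional space of functions with finite norm $\|\cdot\|_*$, and let $0<\tau\le1/8$. The *smoothed mechanism* adds an independent $\zeta_i\in V$ to each report and then runs the original mechanism. Each $\zeta_i$ has an infinitely differentiable density supported on $\{\|\zeta\|_*\le\tau\}$. Smoothing preserves privacy.

**Lemma 5 (Common Potential).** *Fix a truthful mechanism and $f_1,\dots,f_m\in V$ of norm at most $1/4$. Let $\overline{\mathbb E}_h$ denote expectation over the output of the smoothed mechanism on $(f_i+h)$. There is a function $\Phi$ on $U=\{h\in V:\|h\|_*<5/8\}$ such that*
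$$\Phi(h')\le\Phi(h)+\overline{\mathbb E}_h[h'-h]\qquad\text{for all }h,h'\in U.\tag{11}$$

*Proof.* For reports $v_1,\dots,v_m\in V$ of norm below $7/8$, let $X(v_1,\dots,v_m)\in V^*$ be the functional $u\mapsto\mathbb E\,u(\hat\theta)$ of the smoothed mechanism. It is the convolution of a bounded measurable map with a smooth density, so it is smooth.

Eq. (9) survives translation by the $\zeta_i$ and averaging. By Rockafellar's theorem [25, Theorem 24.8], a map satisfying Eq. (9) is a supergradient of a concave function. Each partial Jacobian $\partial X/\partial v_i$ is therefore symmetric and negative semidefinite.

The Jacobian of $h\mapsto X(f_1+h,\dots,f_m+h)$ is the sum of these partial Jacobians and has the same two properties. Since $U$ is convex, this map is the gradient of a concave function $\Phi$, which gives Eq. (11). ∎

**Theorem 4 (Any Number of Workers).** *Let $\delta\le\epsilon/20$, $\varphi\le1/8$ and $r\in(0,1]$. For every truthful $(\epsilon,\delta)$-private mechanism, the supremum $\alpha$ of its risk over profiles in $\mathcal P(\varphi,r)$ with convex aggregate satisfies*
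$$\alpha=\Omega\big(r^2\min\{\rho,\rho^2/\varphi\}\big).$$

*Proof.* Let $\mu=\max\{2\varphi,\nu\}\le1/4$ and fix an integer $N\ge1$. For each center $c_a$ and $0\le j\le N$, define
$$K_{a,j}=c_a+\tfrac jN(r\mathcal C-c_a),\qquad q_{a,j}(\theta)=\tfrac\mu2\operatorname{dist}(\theta,K_{a,j})^2.$$
The balls $K_{a,j}$ grow from $\{c_a\}$ to $r\mathcal C$. Each $q_{a,j}$ is convex, satisfies $\|\nabla q_{a,j}\|^2=2\mu q_{a,j}$, and has norm at most $3/8$. The last function $q_N=q_{a,N}$ does not depend on $a$.

Smooth the mechanism over the span $V$ of all $b_a$ and all $q_{a,j}$. Apply Lemma 4 to the algorithm that adds $q_N$ to every report and runs the smoothed mechanism. We obtain losses $(L_i)$ and a center $c=c_a$. Write $q_j=q_{a,j}$, and use Lemma 5 with $f_i=L_i-L$. Then Eq. (10) reads
$$\overline{\mathbb E}_{q_N+L}[L]-L(c)\ge\nu r^2/8.\tag{12}$$

*Step 1: smoothing preserves accuracy.* Fix the $\zeta_i$ and let $\bar\zeta$ be their average. The profile $(f_i+\zeta_i-\bar\zeta+q_j/2)$ is admissible and has aggregate $q_j/2$. Since $\mu/2\ge\varphi$, its risk is at most $\alpha$. Adding $q_j/2+\bar\zeta$ to every report gives $(f_i+q_j+\zeta_i)$. Applying Lemma 3 and averaging over the $\zeta_i$, we get
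$$\overline{\mathbb E}_{q_j}[q_j]\le\alpha':=2\alpha+4\tau.\tag{13}$$

*Step 2: summing around a cycle.* By Eq. (11),
$$\begin{aligned}
\Phi(q_j)&\le\Phi(q_{j+1})+\overline{\mathbb E}_{q_{j+1}}[q_j-q_{j+1}]\qquad(0\le j<N),\\
\Phi(q_N)&\le\Phi(q_N+L)-\overline{\mathbb E}_{q_N+L}[L],\\
\Phi(q_N+L)&\le\Phi(q_0)+\overline{\mathbb E}_{q_0}[L],
\end{aligned}$$
where the last line also uses $q_N\le q_0$. Adding these inequalities gives
$$\overline{\mathbb E}_{q_N+L}[L]\le\overline{\mathbb E}_{q_0}[L]+\sum_{j<N}\overline{\mathbb E}_{q_{j+1}}[q_j-q_{j+1}].\tag{14}$$

*Step 3: bounding the right side.* By Eqs. (10) and (13), $\overline{\mathbb E}_{q_0}[L]-L(c)\le256\nu\alpha'/\mu$. Every point of $K_{a,j+1}$ is within $2r/N$ of $K_{a,j}$, so
$$q_j-q_{j+1}\le\frac{2r}N\sqrt{2\mu q_{j+1}}+\frac{2\mu r^2}{N^2}.$$
By Jensen's inequality and Eq. (13), the sum in Eq. (14) is at most $2r\sqrt{2\mu\alpha'}+2\mu r^2/N$.

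Combine these bounds with Eq. (12), and let $\tau\to0$ and $N\to\infty$. This yields
$$\frac{\nu r^2}8\le\frac{512\nu\alpha}\mu+4r\sqrt{\mu\alpha}.$$
One of the two terms is at least $\nu r^2/16$. Since $\mu\ge\nu$, either case gives $\alpha\ge2^{-13}r^2\nu^2/\mu$, which is the claim. ∎

The last ingredient does not involve truthfulness. It is the known fingerprinting bound [14, 27], which we prove for our normalization.

**Lemma 6.** *Let $d\ge1296$, $\varphi\le1/2$, $\delta\le\epsilon/\sqrt d$ and $m\ge m^*$. Every $(\epsilon,\delta)$-private algorithm has risk $\Omega\big(\frac d{\varphi\epsilon^2m^2}\big)$ on some profile in $\mathcal P(\varphi,0)$ with convex aggregate.*

*Proof.* Let $k=\lfloor\sqrt d/(36\epsilon)\rfloor$. Draw $y$ uniformly from $[-1,1]^d$. Given $y$, draw $x_1,\dots,x_k\in\{\pm1\}^d$ with independent entries and mean $y$, and let $\bar x$ be their average. Set $x_i=0$ for $i>k$, and put
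$$L_i(\theta)=\frac\varphi2\|\theta\|^2-\frac{\langle x_i,\theta\rangle}{2\sqrt d}.$$
The minimizer is $\beta\bar x\in\mathcal C$, where $\beta=k/(2\varphi m\sqrt d)$. Let $u$ be the projection of $\hat\theta/\beta$ onto $[-1,1]^d$. The average risk is at least $\frac\varphi2\beta^2\,\mathbb E\|u-\bar x\|^2$.

Differentiating the likelihood gives $(1-y_l^2)\,\partial_l\mathbb E[u_l\mid y]=\sum_{i\le k}\mathbb E[u_l(x_{il}-y_l)\mid y]$. Integration by parts then gives
$$2\,\mathbb E\langle u,y\rangle=\sum_{i\le k}\mathbb E\langle u,x_i-y\rangle.$$
Each variable $\langle u,x_i-y\rangle$ is bounded by $2d$ in absolute value. If $u$ is computed with a fresh copy of $x_i$, this variable has mean zero and variance at most $d$. Applying privacy to its positive and negative parts gives
$$\mathbb E\langle u,x_i-y\rangle\le\sqrt d\sinh\epsilon+4d\delta\le6\epsilon\sqrt d.$$
Hence $\mathbb E\langle u,y\rangle\le d/12$, whereas $\mathbb E\langle\bar x,y\rangle=\mathbb E\|y\|^2=d/3$. By Cauchy-Schwarz, $\mathbb E\|u-\bar x\|^2\ge3d/16$, and the claim follows. ∎

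**Theorem 5 (Optimal Truthful Risk).** *Let $d\ge1296$, $\varphi\le2^{-19}$, $0<\delta\le\epsilon/\sqrt d$ and $r\in[0,1]$.*

*(a) If $m\le2^{-19}m^*$, then $\mathcal R(\varphi,r)=\Theta(\rho)$.*

*(b) If $m\ge896m^*$, then*
$$\Omega\Big(\frac{d+r^2d^2}{\varphi\epsilon^2m^2}\Big)\le\mathcal R(\varphi,r)\le\mathcal O\Big(\frac{d\ln(1/\delta)+r^2d^2}{\varphi\epsilon^2m^2}\Big).$$

*(c) For every $m$, $\mathcal R(\varphi,1)=\Theta(\min\{\rho,\rho^2/\varphi\})$.*

*All constants are absolute. The same bounds hold if accuracy is required only on the members of $\mathcal P(\varphi,r)$ with convex aggregate.*

*Proof.* The upper bounds follow from Lemma 1 and Theorems 1 and 2. The lower bound in (a) is Theorem 3. The lower bound in (b) combines Theorem 4 and Lemma 6, and that in (c) is Theorem 4. ∎

### E. Discussion

The lower bounds use non-convex *local* losses. They also use the fact that truthfulness and privacy hold for all reports, including those whose aggregate is not PL. They do not contradict [1], whose truthfulness concerns training costs only.

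We have not optimized the constants. For $r<1$, the behavior inside the window around $m^*$ remains open, as does the factor $\ln(1/\delta)$ in Theorem 5(b). Our normalization also ties the Lipschitz constant to the product of the smoothness and the radius of $\mathcal C$. We do not claim tight bounds when these are far apart.

## VI. Evaluation

We compare the optimal truthful risk with two baselines, each of which provides only one of the two insurances. The comparison is analytical.

### A. Baseline Methods

*1) Truthfulness only:* Algorithm 1 with $R=0$ is truthful and has zero risk.

*2) Privacy only:* We use standard gradient perturbation [14], with the averaging of [29].

**Lemma 7.** *Let $0<\delta\le1/e$. There is an $(\epsilon,\delta)$-private algorithm with risk $\mathcal O\big(\frac{d\ln(1/\delta)}{\varphi\epsilon^2m^2}\big)$ on every profile whose aggregate is convex and satisfies Eq. (1).*

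*Proof.* Run $T$ steps of projected gradient descent on $L$ with step sizes $\gamma_n=4/(\varphi(n+1))$. Add Gaussian noise of variance $v=18T\ln(1/\delta)/(\epsilon m)^2$ to each gradient coordinate.

The gradient has sensitivity $2/m$. By [28], the run is $\kappa$-zero-concentrated private with $\kappa=2T/(m^2v)=\epsilon^2/(9\ln(1/\delta))$. This implies $(\kappa+2\sqrt{\kappa\ln(1/\delta)},\delta)$-privacy, and hence $(\epsilon,\delta)$-privacy.

Let $D_n=\mathbb E\operatorname{dist}(\theta_n,\Theta^*)^2$ and $E_n=\mathbb EL(\theta_n)-L^*$. Convexity gives $D_{n+1}\le D_n-2\gamma_nE_n+\gamma_n^2(1+dv)$, and Eq. (1) gives $E_n\ge\varphi D_n/2$. Therefore
$$nE_n\le\frac\varphi4\big(n(n-1)D_n-n(n+1)D_{n+1}\big)+\frac{4(1+dv)}\varphi.$$
Summing over $n$, the average of the iterates with weights proportional to $n$ has risk at most $8(1+dv)/(\varphi T)$. Taking $T=m^2$ proves the claim. ∎

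### B. Comparison Results

TABLE II: Worst-case risk on convex aggregates in $\mathcal P(\varphi,r)$, under the assumptions of Theorem 5. Here $\widetilde\Theta$ hides a factor $\ln(1/\delta)$.

| Requirement | $m\le2^{-19}m^*$ | $m\ge896m^*$ |
|---|---|---|
| Truthfulness only | $0$ | $0$ |
| Privacy only | $\mathcal O\big(\frac{d\ln(1/\delta)}{\varphi\epsilon^2m^2}\big)$ | $\widetilde\Theta\big(\frac d{\varphi\epsilon^2m^2}\big)$ |
| Both, $r=0$ | $\Theta\big(\min\{1,\frac d{\epsilon m}\}\big)$ | $\widetilde\Theta\big(\frac d{\varphi\epsilon^2m^2}\big)$ |
| Both, $r=1$ | $\Theta\big(\min\{1,\frac d{\epsilon m}\}\big)$ | $\Theta\big(\frac{d^2}{\varphi\epsilon^2m^2}\big)$ |

The table has three consequences.

- For fixed $\varphi$ and $\sqrt{d\ln(1/\delta)}/\epsilon\ll m\le d/\epsilon$, each baseline has vanishing risk. Every mechanism with both properties has constant risk.
- With a unique minimizer, the optimal truthful risk falls from $\Theta(\varphi)$ to $\mathcal O(\varphi\ln(1/\delta)/d)$ as $m$ grows by a constant factor across $m^*$.
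- With unrestricted minimizers, truthfulness multiplies the optimal risk by $\Omega(d/\ln(1/\delta))$ for all $m\ge m^*$.

## VII. Conclusion

We have given nearly tight bounds on the excess empirical risk of truthful and private federated learning, for smooth non-convex local losses whose aggregate satisfies the PL condition. Even with arbitrary payments, truthfulness can remove the advantage of approximate privacy over pure privacy. It does so below the threshold $d/(\varphi\epsilon)$, and for every number of workers when the minimizers are unrestricted. Above the threshold and with a unique minimizer, SPEAR recovers the rate of gradient perturbation.
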